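\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Mistake Bounds for Warm-Started ADMM\\
with Per-Constraint Penalty and Relaxation Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for learned variants of the Alternating Direction Method of Multipliers (ADMM) typically show that learning does no harm in the limit. We show how much it can help. For convex problems with $p$ linear inequalities, we start from a prediction of the active set and of the nonzero slacks and multipliers, and give explicit per-constraint penalty and relaxation policies whose iteration count is governed by the prediction error. Suppose that the primal--dual solution is unique, that $m$ unknown constraints are misclassified in either direction, and that the remaining values are accurate only to a constant factor. Then restarted ADMM reaches any sufficiently small tolerance $\eps$ in $\tilde O((m+1)^2)$ iterations, where $p$, $\eps$ and the scale of the data enter only through logarithms. Without restarts or uniqueness, and with all relaxation parameters in $[1.5,1.71]$, we obtain $\tilde O(1+\cE)$ iterations, where $\cE$ is the squared relative error of the prediction. Neither result requires smoothness, strong convexity or knowledge of the error.
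\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) is often chosen when one problem must be solved many times with changing data, as in Model Predictive Control (MPC). Earlier instances then carry information about later ones, and ADMM can absorb this information through its starting point and its parameters.

We study the convex program
\begin{equation}\label{eq:problem}
\min_{x,z}\ f(x)\quad\text{s.t.}\quad Ax+z=c,\quad z\ge0,
\end{equation}
with $A\in\mathbb R^{p\times n}$. Equality constraints can be included in $f$, and a two-sided bound occupies two rows, so \eqref{eq:problem} covers the quadratic programs handled by OSQP \cite{osqp}. Lin, Goulart and Furieri \cite{lgf} give each row its own penalty and its own relaxation parameter, collected in diagonal matrices $R_k$ and $\Gamma_k$. For \eqref{eq:problem} their iteration reads
\begin{subequations}\label{eq:admm}
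\begin{align}
x_{k+1}&\in\arg\min_x f(x)+\tfrac12\|Ax+z_k-c+R_k^{-1}\lambda_k\|_{R_k}^2,\label{eq:x}\\
\tilde x_{k+1}&=\Gamma_kAx_{k+1}-(I-\Gamma_k)(z_k-c),\label{eq:relax}\\
z_{k+1}&=\max\{0,\ c-\tilde x_{k+1}-R_k^{-1}\lambda_k\},\\
\lambda_{k+1}&=\lambda_k+R_k(\tilde x_{k+1}+z_{k+1}-c).\label{eq:lam}
\end{align}
\end{subequations}
Their aim is to be faster on a distribution of problems while remaining convergent on every instance. They prove the second property for bounded parameters with summable changes, support the first by experiments, and propose coordinated penalty and relaxation policies as future work.

Much related work has a similar gap. Per-constraint penalty rules, whether learned \cite{rlqp} or designed by hand \cite{super,zaupa}, can be very effective in practice. Online scaling has trajectory-dependent guarantees under smoothness assumptions \cite{osop}. Learned warm starts come with generalization bounds \cite{samb}, but they shorten the initial distance and leave the rate of the underlying iteration unchanged. Rescaling can improve the rate of a splitting method when a suitable point of the central path is available \cite{xf}.

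In repeated solves, most constraints are easy to predict, and one would like to pay only for the others. The difficulty is that the solver does not know which these are. A single misclassified row can make the solution associated with the predicted active set wrong in every row. Active-set homotopies \cite{ferreau} pay for all breakpoints along a path, including changes that are later undone. Classical interior-point bounds have order $\sqrt p\log(1/\eps)$ \cite{wright}, and their warm-start analysis involves condition numbers and retains the dependence on $p$ \cite{yw}. Running times controlled by a prediction error are known for matchings and discrete convex problems \cite{dinitz,sakaue}. For general linear or quadratic programs, we know of no earlier iteration bound, for any method, that is polynomial in the number of mispredicted constraints and logarithmic in dimension and conditioning.

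\textbf{Contributions.} We prove two such bounds for \eqref{eq:admm}. First, a coordinated policy for $R_k$ and $\Gamma_k$ needs a number of iterations proportional to one plus the squared relative error of the prediction, up to a logarithm (Theorem~\ref{thm:loss}). Second, and this is our main result, restarting that policy with reweighted penalties tolerates constant-factor errors on \emph{all} rows, and pays polynomially only for the rows that are mispredicted beyond this tolerance (Theorem~\ref{thm:mistake}). The bounds count solutions of \eqref{eq:x}. The penalties change at every iteration, so, unlike in \cite{lgf}, the factorization is not reused.

Several ingredients are borrowed. Exchanging slack and multiplier on a subset of rows is Spingarn's partial inverse \cite{spingarn}. Our kernel is a variant of the logarithmic-quadratic kernel of \cite{atb}, and the descent estimate is of Bregman hybrid proximal type \cite{ss}. Counting large steps follows \cite{ms}, with multiplicative step adaptation in the spirit of \cite{carmon}. Doubling the weights of violated rows is due to Littlestone \cite{little} and Clarkson \cite{clarkson}. Clarkson's sampling argument needs the subproblems to have few binding constraints, which a good prediction does not ensure. We use the size of the ADMM residual in its place.

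\section{Main Results}

Write $L_0(x,y)=f(x)+y^\top(Ax-c)$ and $q(y)=\inf_xL_0(x,y)$ for $y\in\mathbb R^p$. We call a pair $(x,y)$ \emph{stationary} if $x$ minimizes $L_0(\cdot,y)$. No signs are imposed on $y$ or on $c-Ax$.

\begin{assumption}\label{ass:basic}
The function $f$ is closed, proper and convex, $L_0$ has a saddle point $(x^\star,\lambda^\star)$ on $\mathbb R^n\times\mathbb R^p_+$, and the minimum in \eqref{eq:x} is always attained.
\end{assumption}

A \emph{prediction} is a pair $\hat z,\hat\lambda\in\mathbb R^p_+$ with exactly one positive entry in each row. It declares the rows $\cI=\{i:\hat z_i>0\}$ inactive and the rows $\cA=\{i:\hat\lambda_i>0\}$ active. The \emph{relative coordinates} $(u,v)$ of a pair $(x,y)$ are
\begin{equation}\label{eq:coord}
(u_i,v_i)=
\begin{cases}
\bigl((c-Ax)_i/\hat z_i,\ \hat z_iy_i\bigr),& i\in\cI,\\
\bigl(y_i/\hat\lambda_i,\ \hat\lambda_i(c-Ax)_i\bigr),& i\in\cA.
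\end{cases}
\end{equation}
The saddle point has coordinates $u^\star,v^\star\ge0$ with $u^{\star\top}v^\star=0$. A perfect prediction gives $u^\star=\one$. A misclassified row has $u_i^\star=0$, whatever the direction of the error and however large the true slack or multiplier may be.

\begin{assumption}\label{ass:pred}
Some stationary pair has relative coordinates $(\one,\hat v)$, and a positive bound $\Delta\ge\|\hat v\|$ is known.
\end{assumption}

The vector $\hat v$ may have any signs. Section~\ref{sec:learn} shows how to meet this assumption for quadratic programs with one linear solve.

Fix $0<\eps\le\Delta$ and put
\[
L:=\log(3p\Delta/\eps)>1 .
\]
A pair $(x,y)$ is an \emph{$\eps$-solution} if
\begin{equation}\label{eq:eps}
u\ge0,\qquad v\ge-\eps\one,\qquad f(x)-q(y)\le\eps .
\end{equation}
These conditions bound the primal infeasibility, the dual infeasibility and the duality gap. They imply $|f(x)-f(x^\star)|\le\eps(1+\|u^\star\|_1)$, because
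\[
\lambda^{\star\top}(c-Ax)\le f(x)-f(x^\star)\le\eps-y^\top(c-Ax^\star)
\]
and both inner products are at least $-\eps\|u^\star\|_1$.

\textbf{The policy.} Let $\alpha=1.6$ and
\[
\phi(t)=\begin{cases}t-1-\log t,&0<t\le1,\\ \tfrac12(t-1)^2,&t\ge1.\end{cases}
\]
Its derivative maps $(0,\infty)$ bijectively onto $\mathbb R$. A \emph{run} is specified by a tolerance factor $K\ge2$ and weights $\pi\in[1/p,1]^p$. Row $i$ is \emph{guarded} if $\pi_i=1$, and then $\phi_i:=\phi$. Otherwise it is \emph{trusted}, and $\phi_i(t):=\frac{\pi_i}2(t-1)^2$. Set $\underline\sigma=1/(2K)$ and initialize
\[
(z_0,\lambda_0)=(\hat z,\hat\lambda),\quad \sigma_0=\one,\quad \eta_0=\frac1{50\sqrt p\,\Delta}.
\]
Iteration $k$ has four steps.
\begin{enumerate}
\item With $h_{k,i}=\phi_i''(\sigma_{k,i})$, choose
\begin{equation}\label{eq:R}
(R_k)_{ii}=\begin{cases}h_{k,i}/(\eta_k\hat z_i^2),&i\in\cI,\\ \eta_k\hat\lambda_i^2/h_{k,i},&i\in\cA.\end{cases}
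\end{equation}
\item Solve \eqref{eq:x} and set $y_{k+1}=\lambda_k+R_k(Ax_{k+1}+z_k-c)$. Let $(u_k,v_k)$ be the relative coordinates of $(x_{k+1},y_{k+1})$, and let $r_k=u_k-\sigma_k$.
\item On guarded and trusted rows, respectively, define $\sigma_{k+1}$ by
\begin{subequations}\label{eq:sigma}
\begin{align}
\phi'(\sigma_{k+1,i})&=\phi'(\sigma_{k,i})+\alpha h_{k,i}r_{k,i},\label{eq:guard}\\
\sigma_{k+1,i}&=\max\{\underline\sigma,\ \sigma_{k,i}+\alpha r_{k,i}\}.\label{eq:trust}
\end{align}
\end{subequations}
Carry out \eqref{eq:relax}--\eqref{eq:lam} with $\Gamma_k=\operatorname{diag}(\gamma_k)$, where $\gamma_{k,i}=(\sigma_{k+1,i}-\sigma_{k,i})/r_{k,i}$, or $\gamma_{k,i}=\alpha$ if $r_{k,i}=0$.
\item Let $d_{k,i}=\sqrt{h_{k,i}}\,r_{k,i}$. Set $\eta_{k+1}=3\eta_k$ if $\|d_k\|\le1/200$, and $\eta_{k+1}=\eta_k/3$ otherwise.
\end{enumerate}
After $N$ iterations, the output is
\[
(\bar x,\bar y)=\frac1{\Lambda_N}\sum_{k<N}\eta_k(x_{k+1},y_{k+1}),\qquad \Lambda_N=\sum_{k<N}\eta_k ,
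\]
with relative coordinates $(\bar u,\bar v)$. The run stops, and is called \emph{complete}, at the first $N\ge1$ with $\Lambda_N\ge pN^2/\eps$.

Choosing the parameters takes $O(p)$ operations per iteration. Increasing $\eta_k$ moves \eqref{eq:x} toward the predicted active set, by releasing the rows in $\cI$ and enforcing those in $\cA$. A guarded row can overturn its prediction, since $h_{k,i}\to\infty$ as $\sigma_{k,i}\to0$.

\begin{theorem}\label{thm:loss}
Under Assumptions~\ref{ass:basic} and~\ref{ass:pred}, let
\[
\cE=\|u^\star-\one\|^2,\qquad m_0=|\{i:u_i^\star<\tfrac12\}|\le4\cE .
\]
The run with $\pi=\one$ satisfies $1.5I\preceq\Gamma_k\preceq1.71I$ and returns an $\eps$-solution after at most
\[
C_0\bigl(\cE+(m_0+1)L\bigr)
\]
iterations, where $C_0$ is the absolute constant of Lemma~\ref{lem:length}.
\end{theorem}

A relative error of ten percent on every row already makes $\cE$ proportional to $p$. To remove this cost, we begin with small weights and find out which rows need guarding.

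\textbf{The restarted policy.} During a run, record the part of each step that is withheld by the maximum in \eqref{eq:trust}:
\[
e_{k,i}=\pi_i(\sigma_{k+1,i}-\sigma_{k,i}-\alpha r_{k,i})\ge0
\]
on trusted rows, and $e_{k,i}=0$ on guarded rows. Let $F_i=\sum_{k<N}e_{k,i}$.

Start with $\pi=\one/p$. In round $t=1,2,\dots$, perform a run from the prediction, interrupting it after
\[
N_t=\lceil3C_0\,t\,(K^4+L)\rceil
\]
iterations if it is not complete. If it is complete and $\bar u\ge0$, return its output. Otherwise update
\begin{equation}\label{eq:weights}
\pi_i\leftarrow\min\Bigl\{1,\ \pi_i+\pi_i\,[\bar u_i<0]+\frac{F_i}{\sum_jF_j}\Bigr\}.
\end{equation}
Here $[\cdot]$ is $1$ if its condition holds and $0$ otherwise, and $0/0=0$.

Call row $i$ \emph{correct} if $1/K\le u_i^\star\le K$ and $u_i>0$ at every $\eps$-solution. Let $J$ be the set of all other rows, and define the \emph{number of mistakes}
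\begin{equation}\label{eq:m}
m=\sum_{i\in J}\max\{1,(u_i^\star/K)^2\}.
\end{equation}
Misclassified rows and overestimated values count once. Only a value that is underestimated by more than the factor $K$ counts more than once.

\begin{theorem}\label{thm:mistake}
Under Assumptions~\ref{ass:basic} and~\ref{ass:pred}, the restarted policy satisfies $0\preceq\Gamma_k\preceq1.71I$ and returns an $\eps$-solution after a total of
\[
O\bigl((m+1)^2\,(K^4+L)\,\log^2(2p)\bigr)
\]
iterations. The implied constant is absolute, and the policy uses neither $J$ nor $m$.
\end{theorem}

\begin{remark}
If the saddle point is unique, the second requirement for a correct row follows from the first for all small $\eps$. Indeed, the sets of $\eps$-solutions are closed, convex and nested, and they intersect in the saddle point. By compactness they eventually miss any given sphere around it, and by convexity they then lie inside that sphere. How small $\eps$ must be depends on the conditioning of the problem, but this affects the bound only through $L$.
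\end{remark}

The proofs take four steps. Section~\ref{sec:A} expresses ADMM in relative coordinates. Section~\ref{sec:B} shows that the residual stays small, so that the violated rows have little total weight. Section~\ref{sec:C} shows that a run can be long only if it exposes a mistake. Section~\ref{sec:D} combines these facts.

\subsection{ADMM in relative coordinates}\label{sec:A}

For two stationary pairs, monotonicity of $\partial f$ gives $(y-y')^\top A(x'-x)\ge0$. The transformation \eqref{eq:coord} preserves the product of slack and multiplier in each row, and also the product of their differences. Hence stationary pairs satisfy
\begin{equation}\label{eq:mono}
(u-u')^\top(v-v')\ge0,\qquad f(x)-q(y)=u^\top v .
\end{equation}

\begin{lemma}\label{lem:form}
Throughout a run, $\sigma_k>0$ and $(z_{k,i},\lambda_{k,i})=\sigma_{k,i}(\hat z_i,\hat\lambda_i)$. The pair $(x_{k+1},y_{k+1})$ is stationary, and
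\begin{equation}\label{eq:prox}
\eta_kv_{k,i}=-h_{k,i}r_{k,i}=-\sqrt{h_{k,i}}\,d_{k,i}.
\end{equation}
\end{lemma}

\begin{proof}
Positivity follows from \eqref{eq:sigma}, and stationarity is the optimality condition of \eqref{eq:x}. Suppose that $(z_k,\lambda_k)$ has the stated form, and write $s=c-Ax_{k+1}$. Substituting \eqref{eq:coord} and \eqref{eq:R} into $y_{k+1}-\lambda_k=R_k(z_k-s)$ gives \eqref{eq:prox}, both on $\cI$ and on $\cA$.

By \eqref{eq:relax}--\eqref{eq:lam}, the vectors $z_{k+1}$ and $R_k^{-1}\lambda_{k+1}$ are the positive and negative parts of
\[
\zeta=z_k-R_k^{-1}\lambda_k+\Gamma_k(s-z_k).
\]
Since $\sigma_{k+1}=\sigma_k+\Gamma_kr_k$, we have $\zeta_i=\hat z_i\sigma_{k+1,i}>0$ on $\cI$ and $(R_k\zeta)_i=-\hat\lambda_i\sigma_{k+1,i}<0$ on $\cA$. This completes the induction.
\end{proof}

Thus the policy makes ADMM act as an interior method in the variables that were predicted to be positive. It corrects a misclassified row by driving $\sigma_{k,i}$ toward zero, and the missing slack or multiplier appears in $\bar v_i$.

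\subsection{Residual control and the averaged iterate}\label{sec:B}

Consider a guarded row with $|d_{k,i}|\le1/50$. We have $\sqrt{\phi''}=\max\{1,1-\phi'\}$, and \eqref{eq:guard} changes $\phi'$ by at most $0.032\sqrt{h_{k,i}}$. Therefore
\begin{equation}\label{eq:curv}
0.968^2\le\phi_i''(\tau)/h_{k,i}\le1.032^2
\end{equation}
for every $\tau$ between $\sigma_{k,i}$ and $\sigma_{k+1,i}$. On trusted rows this ratio equals one. The mean value theorem in \eqref{eq:guard}, and the bound $\sigma_{k,i}\ge\underline\sigma$ in \eqref{eq:trust}, now give
\begin{equation}\label{eq:gamma}
\gamma_{k,i}\in\begin{cases}[1.5,1.71]&\text{on guarded rows},\\ [0,1.6]&\text{on trusted rows}.\end{cases}
\end{equation}
The next lemma shows that these estimates are always available.

\begin{lemma}\label{lem:res}
In every run, $\|d_k\|\le1/50$ for all $k$.
\end{lemma}

\begin{proof}
Comparing $(u_0,v_0)$ with $(\one,\hat v)$ in \eqref{eq:mono} gives
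\[
\|d_0\|^2=-\eta_0v_0^\top r_0\le-\eta_0\hat v^\top r_0\le\eta_0\Delta\sqrt p\,\|d_0\|,
\]
because $h_{0,i}=\pi_i\ge1/p$. Hence $\|d_0\|\le1/50$.

Assume $\|d_k\|\le1/50$. Put $\kappa=\eta_{k+1}/\eta_k$ and
\begin{gather*}
\omega_i=\sqrt{h_{k+1,i}/h_{k,i}},\qquad \beta_i=1-\gamma_{k,i},\\
a_i=\kappa d_{k,i}/\omega_i,\qquad b_i=\omega_i\beta_id_{k,i}.
\end{gather*}
We have $u_{k+1,i}-u_{k,i}=r_{k+1,i}-\beta_ir_{k,i}$. By \eqref{eq:prox}, monotonicity between consecutive iterates therefore reads
\[
(d_{k+1}-a)^\top(d_{k+1}-b)\le0 .
\]
Thus $d_{k+1}$ lies in the ball with diameter $[a,b]$, and
\begin{equation}\label{eq:ball}
2\|d_{k+1}\|\le\|a+b\|+\|a-b\| .
\end{equation}

If $\kappa=3$, then $\|d_k\|\le1/200$, $\|a\|\le3.1\|d_k\|$ and $\|b\|\le\|d_k\|$. By \eqref{eq:ball},
\[
\|d_{k+1}\|^2\le\|a\|^2+\|b\|^2\le16\|d_k\|^2\le1/50^2 .
\]

If $\kappa=1/3$, apply $(X+Y)^2\le\frac32X^2+3Y^2$ to \eqref{eq:ball}. This yields
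\[
\|d_{k+1}\|^2\le\sum_i\Bigl(\frac1{8\omega_i^2}+\frac98\omega_i^2\beta_i^2-\frac{\beta_i}4\Bigr)d_{k,i}^2 .
\]
On a guarded row the coefficient is at most $0.14+0.61+0.18<1$, by \eqref{eq:curv} and \eqref{eq:gamma}. On a trusted row, $\omega_i=1$ and $\beta_i\in[-0.6,1]$. The coefficient is convex in $\beta_i$, with values $0.68$ and $1$ at the endpoints. Hence $\|d_{k+1}\|\le\|d_k\|$.
\end{proof}

Write $\|w\|_\pi^2=\sum_i\pi_iw_i^2$. Since $h_{k,i}\ge\pi_i$ and $0\le\gamma_{k,i}\le2$, Lemma~\ref{lem:res} implies
\begin{equation}\label{eq:growth}
\|\sigma_k-\one\|_\pi\le\frac k{25},\qquad\|u_k-\one\|_\pi\le\frac{k+1}{25}.
\end{equation}

\begin{lemma}\label{lem:avg}
After any number $N\ge1$ of iterations, $\bar u_i>0$ on guarded rows, and
\begin{equation}\label{eq:viol}
\sum_{i:\,\bar u_i<0}\pi_i\le K^2/625 .
\end{equation}
If the run is complete, then $\bar v\ge-\eps\one$ and $f(\bar x)-q(\bar y)\le\eps$.
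\end{lemma}

\begin{proof}
On a guarded row, $|r_{k,i}|\le\sigma_{k,i}/50$, so $u_{k,i}>0$ for all $k$. Let $\bar r$ be the $\eta$-weighted average of the $r_k$, so that $\|\bar r\|_\pi\le1/50$. A trusted row has $\sigma_{k,i}\ge\underline\sigma$ for all $k$, and hence $\bar u_i<0$ implies $\bar r_i<-1/(2K)$. This proves \eqref{eq:viol}.

On a trusted row, $|\eta_kv_{k,i}|\le1$ by \eqref{eq:prox}. On a guarded row, \eqref{eq:guard} telescopes to
\[
\alpha\Lambda_N\bar v_i=-\phi'(\sigma_{N,i})\ge1-\sigma_{N,i}\ge-N/25 .
\]
Thus $\bar v\ge-(N/\Lambda_N)\one$. Every row also satisfies $\sqrt{h_{k,i}}\,\sigma_{k,i}\le1+\sqrt{\pi_i}\,|\sigma_{k,i}-1|$, so for $k<N$
\[
\eta_ku_k^\top v_k=\eta_k\sigma_k^\top v_k-\|d_k\|^2\le\frac{\sqrt p+k/25}{50}\le pN .
\]
Convexity of $f-q$ and \eqref{eq:mono} give $f(\bar x)-q(\bar y)\le pN^2/\Lambda_N$. The last two claims follow from $\Lambda_N\ge pN^2/\eps$.
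\end{proof}

\subsection{One-step descent and the length of a run}\label{sec:C}

Let $D_i(w,\sigma)=\phi_i(w)-\phi_i(\sigma)-\phi_i'(\sigma)(w-\sigma)$, and let $D$ be the sum of these divergences over the rows.

\begin{lemma}\label{lem:descent}
For every vector $w>0$ and every $k$,
\begin{multline}\label{eq:descent}
\alpha\eta_kv_k^\top(u_k-w)\le D(w,\sigma_k)-D(w,\sigma_{k+1})\\
-\tfrac15\|d_k\|^2+\sum_ie_{k,i}(\underline\sigma-w_i).
\end{multline}
\end{lemma}

\begin{proof}
Fix a row $i$, suppress the subscripts of the iterates and of $w$, and write $\sigma^+$ for $\sigma_{k+1,i}$. By \eqref{eq:sigma} and \eqref{eq:prox},
\[
\alpha\eta v=\phi_i'(\sigma)-\phi_i'(\sigma^+)+e ,
\]
and $e\ne0$ only if $\sigma^+=\underline\sigma$. Multiplying by $\sigma^+-w$ gives
\begin{multline*}
\alpha\eta v(\sigma^+-w)=D_i(w,\sigma)-D_i(w,\sigma^+)\\-D_i(\sigma^+,\sigma)+e(\underline\sigma-w).
\end{multline*}
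Moreover, $\alpha\eta v(u-\sigma^+)=-\alpha(1-\gamma)d^2$, while \eqref{eq:curv} gives $D_i(\sigma^+,\sigma)\ge0.465\,\gamma^2d^2$. For every real $\gamma$,
\[
\alpha(1-\gamma)+0.465\,\gamma^2\ge\alpha-\alpha^2/1.86>1/5 .
\]
Add the two identities and sum over the rows.
\end{proof}

\begin{remark}
This is where the coordination of $R_k$ and $\Gamma_k$ is used. The per-constraint relaxation makes the divergences in \eqref{eq:descent} telescope, with no error term for the change of penalty. It replaces the summable-change condition of \cite{lgf}.
\end{remark}

\begin{lemma}\label{lem:length}
There is an absolute constant $C_0$ with the following property. Let $S$ be a set of rows containing $\{i:u_i^\star<1/K\}$, and put
\[
\Phi=\sum_{i\notin S}\phi_i(u_i^\star)+\sum_{i\in S}(u_i^\star)^2 .
\]
If a run has performed $N$ iterations, and at that point
\begin{equation}\label{eq:hyp}
\bar u_i\ge0\ \ (i\in S),\qquad\sum_{i\in S}F_i\le\sum_{i\notin S}F_i ,
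\end{equation}
then $N\le C_0\bigl(\Phi+(|S|+1)L\bigr)$.
\end{lemma}

\begin{proof}
The run was not complete earlier, and $\eta_{k+1}\le3\eta_k$, so
\begin{equation}\label{eq:Lambda}
\Lambda_N\le4pN^2/\eps .
\end{equation}
For $N=1$ this follows from $\eps\le\Delta$. Define
\[
\delta=\frac{\eps}{3p^2N^3\Delta},\qquad w=(1-\delta)u^\star+\delta\one>0 .
\]
Applying \eqref{eq:mono} to $(u^\star,v^\star)$ and to $(\one,\hat v)$, and using $u^{\star\top}v^\star=0$, we get
\[
v_k^\top(u_k-w)\ge(1-\delta)\,v^{\star\top}u_k+\delta\,\hat v^\top(u_k-\one).
\]
By complementarity $v^\star$ is supported on $S$, so $v^{\star\top}\bar u\ge0$. In particular, violations outside $S$ cost nothing here. By \eqref{eq:growth} and \eqref{eq:Lambda},
\begin{equation}\label{eq:lower}
\sum_{k<N}\alpha\eta_kv_k^\top(u_k-w)\ge-\alpha\delta\Lambda_N\Delta\frac{\sqrt p\,N}{25}\ge-1 .
\end{equation}

Outside $S$ we have $w_i\ge1/K=2\underline\sigma$. Therefore
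\[
\sum_iF_i(\underline\sigma-w_i)\le\underline\sigma\Bigl(\sum_{i\in S}F_i-\sum_{i\notin S}F_i\Bigr)\le0 .
\]
Next, $D(w,\sigma_0)=\sum_i\phi_i(w_i)$. For $i\notin S$, convexity gives $\phi_i(w_i)\le\phi_i(u_i^\star)$. For $i\in S$, we have $\phi_i(w_i)\le\log(1/\delta)$ if $w_i\le1$, and $\phi_i(w_i)\le(u_i^\star)^2$ otherwise. Also $\log(1/\delta)\le2L+3\log N$. Summing \eqref{eq:descent} and using \eqref{eq:lower} yields
\begin{equation}\label{eq:energy}
\frac15\sum_{k<N}\|d_k\|^2\le\Phi+|S|(2L+3\log N)+1 .
\end{equation}

Let $N_-$ be the number of $k<N$ with $\|d_k\|>1/200$. It is at most $2\cdot10^5$ times the right-hand side of \eqref{eq:energy}. The rule for $\eta_k$ gives $\Lambda_N\ge\eta_{N-1}\ge3^{N-1-2N_-}\eta_0$, so by \eqref{eq:Lambda}
\[
N\le2N_-+6+2L+2\log N .
\]
Hence, for an absolute constant $C$ and $B=C(|S|+1)$,
\[
N\le C\Phi+B(L+\log N).
\]
Finally, $B\log N\le N/2+B\log(2B)$, and $\log(2B)\le\log(4Cp)=O(L)$. Rearranging proves the claim.
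\end{proof}

\subsection{Proofs of Theorems~\ref{thm:loss} and~\ref{thm:mistake}}\label{sec:D}

The bounds on $\Gamma_k$ in both theorems follow from \eqref{eq:gamma} and Lemma~\ref{lem:res}.

\begin{proof}[Theorem~\ref{thm:loss}]
All rows are guarded, so the run does not depend on $K$. Take $K=2$ and $S=\{i:u_i^\star<1/2\}$. Then $F=0$, and $\bar u>0$ by Lemma~\ref{lem:avg}, so \eqref{eq:hyp} holds at every iteration. We have $\phi(\tau)\le(\tau-1)^2$ for $\tau\ge1/2$, and $\tau^2\le(\tau-1)^2$ for $\tau<1/2$. Thus $\Phi\le\cE$. By Lemma~\ref{lem:length} the run is complete within the stated number of iterations, and by Lemma~\ref{lem:avg} its output is an $\eps$-solution.
\end{proof}

\begin{proof}[Theorem~\ref{thm:mistake}]
Any returned pair is an $\eps$-solution by Lemma~\ref{lem:avg}. We show that the total weight grows slowly, while every sufficiently late unsuccessful round increases the weights in $J$.

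The weights initially sum to one. By \eqref{eq:viol}, each update \eqref{eq:weights} adds at most $K^2/625+1\le K^2$. In round $t$ we therefore have $\sum_i\pi_i\le tK^2$. A correct row satisfies $\phi_i(u_i^\star)\le K^2\pi_i$, whether it is guarded or trusted. For $S=J$, the definition \eqref{eq:m} then gives $\Phi\le tK^4+mK^2$. If $t\ge m$, it follows that
\begin{equation}\label{eq:budget}
C_0\bigl(\Phi+(|J|+1)L\bigr)\le2C_0\,t\,(K^4+L)<N_t .
\end{equation}

Consider an unsuccessful round with $t\ge m$. We claim that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\bar u_j<0$ for some $j\in J$;
\item[(b)] $\sum_{i\in J}F_i>\sum_{i\notin J}F_i$.
\end{enumerate}
Suppose that both fail. By Lemma~\ref{lem:length} and \eqref{eq:budget}, the run used fewer than $N_t$ iterations, so it was complete. Since the round was unsuccessful, $\bar u_i<0$ for some $i\notin J$.

Now follow the segment from $(x^\star,\lambda^\star)$ to $(\bar x,\bar y)$. By Lemma~\ref{lem:avg} and convexity, each of its points satisfies the last two conditions of \eqref{eq:eps}, and has $u_j\ge0$ for $j\in J$. The coordinates $u_i$ with $i\notin J$ are positive at the start. The first point at which one of them vanishes is thus an $\eps$-solution with $u_i=0$ on a correct row. This contradicts the definition of a correct row and proves the claim.

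Only trusted rows can have $\bar u_j<0$ or $F_j>0$. Consequently, in each such round the update \eqref{eq:weights} has one of three effects: a trusted row of $J$ becomes guarded, the weight of a row of $J$ at least doubles, or the total weight of $J$ rises by more than $1/2$. Weights never decrease and stay in $[1/p,1]$. These effects can therefore occur at most $|J|$, $|J|\log_2p$ and $2|J|$ times, respectively.

At most $m$ rounds have $t<m$, and $|J|\le m$. The number of rounds is thus at most $T=\lceil(m+1)(4+\log_2p)\rceil$. The total number of iterations is at most $TN_T$, which is the stated bound.
\end{proof}

\section{Learning predictions for quadratic programs}\label{sec:learn}

Let $f$ be a convex quadratic with Hessian $P$, restricted to an affine set $\{x:Gx=g\}$, and suppose that \eqref{eq:problem} has a solution. In MPC the affine set encodes the dynamics. A predictor, such as a neural network or a shift of the previous solution, supplies a point $\hat x$ with $G\hat x=g$. It also supplies a set $\cA$ containing every row that $\hat x$ does not satisfy strictly, and positive multipliers on $\cA$. We put $\hat z_i=(c-A\hat x)_i$ on the remaining rows.

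Suppose that $P$ is positive definite on $\ker G\cap\ker A_\cI$. This holds for strictly convex problems, and for linear programs in which $A_\cI$ has full column rank. Then \eqref{eq:x} is solvable, and so is
\[
\min_x\ f(x)+\hat\lambda^\top Ax\quad\text{s.t.}\quad A_\cI x=A_\cI\hat x .
\]
Its solution and its multipliers on $\cI$, together with $\hat\lambda$ on $\cA$, form a stationary pair with $u=\one$. Both assumptions therefore hold, and one linear solve provides $\Delta$. The point $\hat x$ may be infeasible, and the active rows may be linearly dependent.

Now draw the instances from a distribution on which $p$ and $\Delta$ are fixed. By Theorems~\ref{thm:loss} and~\ref{thm:mistake}, the mean iteration counts of the two policies are
\begin{gather*}
O\bigl((1+\mathbb E[\cE])\,L\bigr),\\
O\bigl((1+\mathbb E[m^2])\,(K^4+L)\log^2(2p)\bigr).
\end{gather*}
The loss $\cE$ can be evaluated on solved examples, without unrolling the solver. Training a predictor on this loss thus minimizes an empirical upper bound on the iteration count. At the same time, every instance is solved to the requested tolerance, however poor its prediction.

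No comparable statement holds for policies with a fixed lower bound $R_k\succeq\rho_{\min}I$, which include all those that adapt only the relaxation. Consider minimizing $4\eps x$ over $x\ge0$, with the prediction $(\hat z,\hat\lambda)=(1,0)$, so that $m=\cE=1$. An $\eps$-solution has $x\le1/4$. While $z_k>0$, iteration \eqref{eq:admm} gives
\[
x_{k+1}=z_k-4\eps/R_k,\qquad z_{k+1}\ge z_k-4\eps\Gamma_k/R_k .
\]
For any $\Gamma_k\in[0,2]$, at least $3\rho_{\min}/(32\eps)$ iterations pass before an iterate, or an average of iterates, is an $\eps$-solution. Theorem~\ref{thm:loss} with $\Delta=1$ and $\eps\le1/4$ gives $O(\log(1/\eps))$.

\section{Conclusion}

Coordinated per-constraint penalty and relaxation policies allow ADMM to turn an imperfect prediction into an iteration bound. The cost is polynomial in the number of mispredicted constraints, although their positions are unknown, and only polylogarithmic in the total number of constraints. This gives a guarantee for the average-case benefit of learning, together with convergence on every instance.

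The results are theoretical: the constants are large, arithmetic is exact, and we report no experiments. Three questions remain open. The first is whether $m^2$ can be reduced to $m$ or $\sqrt m$. The second is whether a severely underestimated value can be charged as a single mistake in \eqref{eq:m}. The third is how many of the refactorizations can be avoided.

\end{document}
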